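# Block Collapse in Zero-Margin Classification: A Bent XOR Requires Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network trained by stochastic gradient descent (SGD) learns the XOR of two Gaussian coordinates because its neurons divide evenly into four blocks. We prove that arbitrarily small changes to the problem destroy this mechanism. Bend the four boundary rays of XOR by an angle of order $\epsilon$. The labels remain noiseless, depend on two coordinates, and are realized exactly by four neurons. Yet from small balanced random initialization, at every width up to $\exp(c\epsilon^2d)$, the neurons collapse into two blocks, and gradient flow keeps test error at least $1/5$ forever. Small-step SGD fails too, and with weight decay it fails for exponentially long. With weight decay, the same collapse occurs for generic perturbations of XOR, including a small shift of the input mean. The width bound is then sharp: $\exp(C\epsilon^2d)$ neurons suffice for the bent problem in the limit of small initialization.

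## 1 Introduction

Mean-field theory explains the trainability of two-layer networks by overparameterization. With enough neurons, some neuron is always in a position to pick up a missing feature (Chizat and Bach, 2018; Mei et al., 2018). General quantitative versions of this argument need a width exponential in the input dimension $d$ (Chizat, 2022). One would hope that polynomial width suffices when the inputs are Gaussian and the labels depend on a subspace that is easy to find.

The XOR problem supports this hope. Glasgow (2024) proved that SGD on both layers learns Boolean XOR from $d\,\mathrm{polylog}(d)$ samples. Braun and Imaizumi (2026) treated Gaussian inputs, for which the classes have no margin. In their analysis the neurons form four blocks of nearly equal mass, one in each quadrant. They ask whether the block description extends to richer decision boundaries and other input distributions.

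We show that the description extends, but that it then predicts failure. The even division of the neurons is decided by initial correlations of size $d^{-1/2}$. An asymmetry in the data that is larger than these correlations sends all neurons of the same output sign to the same place. The wide network then behaves like a network with two neurons. Our main work is to prove that these two blocks never split, although the inputs have full support and no neuron is dead.

Our contributions are:

- **A permanent trap.** For an open family of realizable four-sector problems arbitrarily close to XOR, training fails at all widths up to exponential in $d$ (Theorem 1).
- **Failure is generic.** With any fixed small weight decay, the same happens for small perturbations of the XOR distribution under a nondegeneracy condition on the first moment (Theorem 2).
- **A sharp width threshold.** With weight decay and vanishing initialization, the width needed for a bend of size $\epsilon$ is $\exp(\Theta(\epsilon^2d))$ (Theorem 3).

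### 1.1 Related Work

**Width and feature learning.** Polynomial width is known to suffice for certain single-index targets (Mahankali et al., 2023; Glasgow et al., 2025). For an XOR mixture of Gaussians, the probability of reaching a bad classifier vanishes as the width grows (Ben Arous et al., 2022). In the dimension-free limit of Abbe et al. (2022), the path of a neuron over bounded times is determined by its initial output weight. This observation underlies our Phase I.

**Early alignment and bad limits.** Small initialization concentrates neurons on a few directions (Maennel et al., 2018), and Lyu et al. (2021) reduce a wide network to two neurons on separable data. The closest negative result is that of Boursier and Flammarion (2025). They give a three-point regression dataset on which early alignment leads to a spurious stationary point at any width. Safran and Shamir (2018) exhibit spurious minima with Gaussian inputs, and find experimentally that mild overparameterization helps to avoid them. To our knowledge, no earlier work shows that exponential width is necessary on an easy, realizable Gaussian problem.

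**Breaking the symmetry of XOR.** LaBonte and Muthukumar (2026) add a spurious feature to Boolean XOR and show that SGD prioritizes it. Our problems have no added feature. Random shifts of the input make low-dimensional targets easier for suitable training procedures (Cornacchia et al., 2025). Theorem 2 shows that a shift can have the opposite effect on joint training.

**Borrowed tools.** The second-order test for splitting a neuron goes back to Fukumizu and Amari (2000). Comparison with a predictor that uses the current activation pattern appears in Ji and Telgarsky (2020).

### 1.2 Notations

For $u\in\mathbb R^d$, let $u_{1:2}$ be its projection on $\mathrm{span}(e_1,e_2)$ and $u_\perp=u-u_{1:2}$. We write $z=x_{1:2}$, $\sigma(t)=\max(t,0)$, $\mu_1=(1,-1)/\sqrt2$ and $\mu_2=(1,1)/\sqrt2$. Angles in the plane are measured through $e(\psi)=(\sin\psi,-\cos\psi)$. The norm $\|f\|_2$ is taken in $L^2$ of the input law.

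Unless called absolute, constants may depend on the law of $(z,y)$ and on the weight decay. They never depend on the dimension, the width or the other training parameters.

## 2 Statistical Framework

**Data generation.** Let $x\sim\mathcal N(0,I_d)$ with $d\ge3$. Take four angles $\alpha_\pm,\beta_\pm$ with sum $2\pi$, and divide the plane into the sectors
$$S_+=(0,\alpha_+),\quad S'_-=(\alpha_+,\alpha_++\beta_-),\quad S_-=(-\alpha_-,0),\quad S'_+=(-\alpha_--\beta_+,-\alpha_-).$$
The label $y$ is the subscript of the sector that contains $z$. Four right angles give Gaussian XOR, $y=-\mathrm{sgn}(x_1x_2)$.

We call the problem a *bent XOR* if $\alpha_\pm>\pi/2>\beta_\pm$. Let $\epsilon$ be the largest deviation of the four angles from $\pi/2$, and put $\Delta=\min_\pm(\alpha_\pm-\beta_\pm)$. The basic example is
$$\alpha_\pm=\pi/2+\epsilon,\qquad\beta_\pm=\pi/2-\epsilon,\qquad\Delta=2\epsilon.\tag{2.1}$$
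Up to an isometry, every problem with four alternating sectors, equiprobable classes and no right angle is a bent XOR.

**Model.** The network is $f(x)=\frac1m\sum_{j=1}^ma_j\sigma(w_j\cdot x)$. Its loss is $L(f)=\mathbb E\,\ell(yf(x))$, where $\ell(q)=\log(1+e^{-q})$. Its test error is $\mathrm{err}(f)=\mathbb P(\mathrm{sgn}f(x)\ne y)$, with any fixed convention for $\mathrm{sgn}\,0$.

For small $\epsilon$, four neurons classify a bent XOR exactly. Consider
$$F(z)=q\cdot z+\sigma(v_+\cdot z)-\sigma(v_-\cdot z),$$
where the linear term takes two neurons. With $q=-e_1$ and $v_\pm=(\pm1,-1)$, the function $F$ has the sign of XOR. Adjust $q$ so that $F$ vanishes on the boundary ray near $e_2$. Then adjust $v_-$ for the ray near $-e_1$, and $v_+$ for the other two rays. These changes are $O(\epsilon)$, so the signs on the four kink rays are preserved. Since $F$ is linear between consecutive kink rays, it has the sign of $y$.

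**Initialization.** As in Glasgow (2024) and Braun and Imaizumi (2026), each $w_j$ is uniform on the sphere of radius $\theta$, and $a_j=\pm\theta$ with a uniform sign. All these variables are independent.

**Network training.** Define
$$r_f=\frac{y}{1+e^{yf(x)}}=\frac y2-\frac12\tanh\frac{f(x)}2,\qquad g_f(w)=\mathbb E\big[r_f\,x\,\mathbf 1(w\cdot x>0)\big].$$
Gradient flow with weight decay $\lambda\ge0$ is
$$\dot w_j=a_j\,g_f(w_j)-\lambda w_j,\qquad\dot a_j=w_j\cdot g_f(w_j)-\lambda a_j.\tag{2.2}$$
SGD takes Euler steps of size $\eta$ in (2.2), with the expectation replaced by an average over a fresh batch of size $V$. For $\lambda=0$ this is the algorithm of Braun and Imaizumi, up to a factor $2$ in the step size. We put
$$B(t)=\min(1+t,\ 1/\lambda),\qquad\text{with }1/0=\infty.$$

## 3 Main Results

Throughout, $\epsilon_0$ and $\lambda_0$ are sufficiently small absolute constants.

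**Theorem 1 (Two-block trap).** *There is an absolute $c>0$ with the following property. Fix a bent XOR with $\epsilon\le\epsilon_0$, and fix $\lambda\in[0,\lambda_0]$. There are $\theta_0,T_0,\eta_0>0$ such that, for all $d$, $m$ and $0<\theta\le\theta_0$, the following holds with probability at least*
$$1-2^{1-m}-m\,e^{-c\Delta^2d}$$
*over the initialization.*

1. *Gradient flow satisfies $\mathrm{err}(f_t)\ge1/5$ for every $t\ge T_0$.*
2. *Let $T\ge T_0$, and suppose that*
$$\bar\eta:=\eta\Big(1+\frac{d+\log(m(1+T)/\eta)}V\Big)\le\eta_0\,B(T)^{-16},\qquad\eta\le1.\tag{3.1}$$
*Then, with probability at least $1-e^{-d}$ over the batches, every SGD iterate $k$ with $T_0\le k\eta\le T$ has test error at least $1/5$.*
3. *Under gradient flow, the directions of all neurons of the same sign merge exponentially fast. If $\lambda=0$, then*
$$L(f_t)\longrightarrow L_*:=\frac{\beta_++\beta_-}{2\pi}\log2.$$

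**Remark 1 (The setting of the XOR theorem).** Braun and Imaizumi take $\lambda=0$, $\eta\asymp\theta=(\log d)^{-C}$, $V\ge d/\theta$ and polynomial width. They learn XOR at time $k\eta\asymp\log d$. With the same parameters, Theorem 1 shows that a bent XOR is still not learned at times of order $(\log d)^{C/16}$. For fixed $\lambda>0$, a small constant step size and $V\ge d$ satisfy (3.1) for all $T,m\le e^d$.

**Remark 2 (The problem is easy).** The matrix $\mathbb E[y(xx^\top-I)]$ has rank two and nonzero eigenvalues $\pm2/\pi+O(\epsilon)$, so a spectral method finds the relevant plane. The network itself finds this plane in constant time. The failure occurs afterwards.

The collapse is not tied to four-sector labels. Let $(z,y)$ have any law $P$ whose $z$-marginal has a density at most $e^{-\|z\|^2/4}$, and let $x_\perp$ be an independent standard Gaussian. In this setting define
$$\chi=\int(1+\|z\|^2)\,d|P-P_{\rm XOR}|,\qquad\Delta=\min_{i=1,2}\big|\mu_i\cdot\mathbb E[yz]\big|.$$

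**Theorem 2 (Generic perturbations).** *There is an absolute $C$ such that every $\lambda\in(0,\lambda_0]$ admits a $\chi_0>0$ with the following property. If $0<\chi\le\chi_0$ and $\Delta\ge C\chi^2$, then parts 1 and 2 of Theorem 1 hold for $P$.*

For example, keep the XOR labels and take $z\sim\mathcal N(z_0,I_2)$. Then $\chi=O(\|z_0\|)$ and
$$\mathbb E[yz]=\tfrac2\pi(\mu_1\mu_1^\top-\mu_2\mu_2^\top)z_0+O(\|z_0\|^2).$$
So every sufficiently small nonzero shift in a fixed non-diagonal direction of the plane causes failure.

**Theorem 3 (Exponential width suffices).** *There is an absolute $C$ such that every $\lambda\in(0,\lambda_0]$ admits an $\epsilon_1>0$ with the following property. Consider a bent XOR with $\epsilon\le\epsilon_1$ and $d\ge C\epsilon^{-2}$. With probability at least*
$$1-4\exp\big(-m\,e^{-C\epsilon^2d}\big)$$
*over the initial directions and signs, gradient flow satisfies $\limsup_{t\to\infty}L(f_t)\le C\sqrt\lambda$ for all sufficiently small $\theta$. How small $\theta$ must be may depend on those directions and signs.*

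Since $\mathrm{err}\le L/\log2$, Theorems 1 and 3 locate the critical width of problem (2.1) at $\exp(\Theta(\epsilon^2d))$, for small fixed $\lambda>0$ and vanishing initialization.

## 4 Proof Outline

**Additional notation.** Gradient flow preserves $|a_j|=\|w_j\|$ and the signs $s_j=\mathrm{sgn}\,a_j$. Put $u_j=w_j/\|w_j\|$, $n_j=\|w_j\|^2/m$ and $N=\sum_jn_j$. With $D_f(u)=u\cdot g_f(u)$, equation (2.2) becomes
$$\dot u_j=s_j(I-u_ju_j^\top)g_f(u_j),\qquad\frac d{dt}\log n_j=2s_jD_f(u_j)-2\lambda,\tag{4.1}$$
where $f=\sum_js_jn_j\sigma(u_j\cdot x)$.

**Definition 1.** A *$\delta$-trajectory* is a locally Lipschitz curve $(u_j,n_j)_{j\le m}$, on an interval starting at $0$, with fixed signs and $N(0)\le1$. It must satisfy each equation in (4.1) almost everywhere, up to an error of norm at most $\delta B(t)^{-5}$.

We always take $\delta\le1/2$, and also $\delta\le\lambda/2$ when $\lambda>0$. The definition covers gradient flow, SGD and changes of the data distribution at once.

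**Roadmap.** In Phase I the network output is negligible, and all neurons of one sign reach one direction. In Phase II the two blocks grow, and they stay coherent on opposite sides of the hyperplane $\{u\cdot e_1=0\}$. The network is therefore monotone in $x_1$, which forces a large error.

### 4.1 Phase I: Collapse into two blocks

**Lemma 1 (Collapse).** *There is an absolute $c_2>0$ with the following property. Consider a bent XOR with $\epsilon\le\epsilon_0$. For every $\delta_0>0$ there are $T_0,\delta_1>0$ such that every $\delta_1$-trajectory with*
$$N(0)\le\delta_1,\qquad\max_j\|(u_j(0))_{1:2}\|\le c_2\Delta$$
*satisfies*
$$N(T_0)\le\delta_0,\qquad\max_j\big\|u_j(T_0)-e(s_j\alpha_{s_j}/2)\big\|\le\delta_0.\tag{4.2}$$
*The same holds, with $\alpha_\pm=\pi/2$, for a law $P$ as in Theorem 2, provided that both $\mu_i\cdot\mathbb E[yz]$ are positive and $\chi$ is small in terms of $\delta_0$.*

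### 4.2 Phase II: The blocks never split

Two nearby neurons receive different gradients only from inputs close to their kink hyperplanes. If those inputs carry the label opposite to the sign of the neurons, the neurons attract each other. The difficulty is that, for $\lambda=0$, the masses diverge and the kinks approach the decision boundary, where attraction can turn into repulsion. We show that a block whose kink is too close to the boundary dissipates loss quickly. This can happen only for a small fraction of the time.

**Lemma 2 (Trap).** *Consider XOR or a bent XOR with $\epsilon\le\epsilon_0$, and let $\lambda\in[0,\lambda_0]$. There is $\delta_0>0$ such that every $\delta_0$-trajectory that contains both signs and starts from a state as in (4.2) satisfies*
$$s_j\,e_1\cdot u_j(t)\ge c/B(t),\tag{4.3}$$
$$n_j(\tau)\le C\,B(t)\,e^{\lambda(t-\tau)}\,n_j(t)\tag{4.4}$$
*for all $j$ and $\tau\le t$. For exact gradient flow on a bent XOR, part 3 of Theorem 1 also holds.*

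**Lemma 3 (SGD).** *Let $\delta>0$, and suppose that every $\delta$-trajectory from the given initialization satisfies (4.4). If $\eta_0$ in (3.1) is small enough, then with probability at least $1-e^{-d}$ there is such a trajectory on $[0,T]$ with*
$$\mathrm{sgn}\,a_j^{(k)}=s_j,\qquad\Big\|\frac{w_j^{(k)}}{\|w_j^{(k)}\|}-u_j(k\eta)\Big\|\le\frac\delta{B(T)}\qquad\text{for all }j\text{ and }k\eta\le T.$$

### 4.3 Conclusion: Proof of Theorems 1 and 2

For $u$ uniform on the sphere, $\mathbb P(\|u_{1:2}\|>t)=(1-t^2)^{(d-2)/2}$. So with the probability stated in Theorem 1, both signs occur and all initial directions meet the hypothesis of Lemma 1.

Take $\delta_0$ from Lemma 2, then $T_0$ and $\delta_1\le\delta_0$ from Lemma 1, and let $\theta_0^2=\delta_1$. Since $B$ is nondecreasing, a $\delta_1$-trajectory restarted at $T_0$ is a $\delta_0$-trajectory. Lemma 2 gives part 3, and gives (4.3) for $t\ge T_0$. It also gives (4.4) from time $0$, because each mass changes by a bounded factor on $[0,T_0]$. By Lemma 3 with $\delta$ small, the SGD iterates in part 2 satisfy $a_j\,e_1\cdot w_j>0$ as well.

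In both cases the network is nondecreasing in $x_1$. Take an input $x$ whose angle lies in $(\pi/2+\epsilon,\pi-\epsilon)$, and let $x'$ be its reflection under $x_1\mapsto-x_1$. Then $y(x)=-1$ and $y(x')=+1$, while $f(x)\ge f(x')$. At least one of the two points is misclassified. Hence $\mathrm{err}(f)\ge1/4-\epsilon/\pi\ge1/5$, which proves Theorem 1.

For Theorem 2, reflections in the two diagonals preserve XOR, so we may assume that both $\mu_i\cdot\mathbb E[yz]$ are positive. Take $\delta_0$ from Lemma 2 for exact XOR. The fields $g_f$ of $P$ and of XOR differ by $O(\chi)$ uniformly, and $B^{-5}\ge\lambda^5$. Thus, for small $\chi$, a $(\delta_0/2)$-trajectory for $P$ is a $\delta_0$-trajectory for XOR. The argument above now gives $\mathrm{err}(f)\ge1/4-\chi\ge1/5$. ∎

## 5 Discussion

Finding the relevant subspace does not guarantee that a wide network learns. The drift that finds the subspace can also erase the diversity of the neurons, on which the benefit of overparameterization rests. Exact XOR avoids this because its first moment vanishes.

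Three limitations remain. We use that all output weights start with the same magnitude, and the proof does not cover laws that put mass near $a_j=0$. Without weight decay, our SGD horizon is polynomial in $1/\bar\eta$, and we do not know whether constant-step SGD escapes later. Theorems 2 and 3 are proved only for $\lambda>0$.

# Supplementary Materials

## A Preliminary Lemmas

### A.1 Basic estimates

We have $|r_f|\le1$ and $|r_f-r_{f'}|\le|f-f'|/4$. For unit vectors $u,u',v$, polar coordinates in $\mathrm{span}(u,u')$ give
$$\mathbb E\big[|v\cdot x|\,\mathbf 1\{(u\cdot x)(u'\cdot x)<0\}\big]\le C\|u-u'\|.$$
For Gaussian inputs it follows that
$$\|g_f(u)\|\le1,\qquad\|g_f(u)-g_{f'}(u')\|\le C\|u-u'\|+\|f-f'\|_2,\tag{A.1}$$
with $C$ absolute. Up to absolute constants, the same bounds hold for the laws in Theorem 2. Indeed, their inputs are dominated by $4\pi$ times a Gaussian law with covariance between $I$ and $2I$.

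Also $r_ff\le|f|e^{-|f|}\le1/2$. Summing the second equation in (4.1) gives $\dot N\le1-2\lambda N+\delta B^{-5}N$. Hence every $\delta$-trajectory satisfies
$$N\le2B,\qquad1+N\le3B,\qquad\lambda(1+N)\le3.\tag{A.2}$$

### A.2 Proof of Lemma 3

Write $B=B(T)$. Group the steps into windows of equal duration $h\in[h_0,2h_0]$, where $h_0=c\delta B^{-6}$ and $c$ is a small absolute constant. This is possible because $\eta\le\bar\eta\le h_0$.

The batch error $\hat g-g_f(w_j)$ is conditionally centered and $C/\sqrt V$-sub-Gaussian in every direction. Within a window, stop neuron $j$ if $|a_j|+\|w_j\|$ doubles. Apply the maximal inequality for sub-Gaussian martingales on a $1/2$-net of the sphere, and take a union bound over neurons and steps. With probability at least $1-e^{-d}$:

- every partial sum of the noise in the update of $(a_j,w_j)$ within a window has norm at most $C\sqrt{h\bar\eta}$ times the norm of that neuron at the start of the window;
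- $\eta\|\hat g\|^2\le C\bar\eta$ at every step.

We work on this event and argue by induction over windows. Suppose that at the start of a window $N\le CB$, $\mathrm{sgn}\,a_j=s_j$ and $|1-a_j^2/\|w_j\|^2|\le h$ for all $j$.

Each neuron then moves by a relative amount $O(h)$ during the window, so it is not stopped and keeps its sign. By (A.1), the drift varies by a relative amount $O(Bh)$. Replacing $a_j$ by $s_j\|w_j\|$ costs another $O(Bh)$. Therefore the linear interpolation of the $w_j$ between the ends of the window satisfies (4.1) with error at most
$$C\big(Bh+\sqrt{\bar\eta/h}\big)\le\delta(2B)^{-5}.$$
This extends the $\delta$-trajectory through the window, so (A.2) and (4.4) hold up to its end.

It remains to control $I=\|w_j\|^2-a_j^2$. The cross terms cancel in one step:
$$I^{(k+1)}=(1-\eta\lambda)^2I^{(k)}+\eta^2\big(a_j^2\|\hat g\|^2-(w_j\cdot\hat g)^2\big).$$
At the end $t$ of the window, (4.4) thus gives
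$$\frac{|I|}{\|w_j\|^2}\le C\bar\eta B\int_0^te^{-\lambda(t-\tau)}d\tau\le C\bar\eta B^2\le h.$$
This closes the induction. The direction of each iterate is within $O(h)\le\delta/B$ of the interpolation. ∎

## B Analysis of Phase I

Call (4.1) with $f=0$ the *free flow*, and write $g_0,D_0$ for its fields. On a fixed interval $[0,T_0]$ we have $N\le\delta_1e^{CT_0}$. By (A.1) and Gronwall's inequality, each $u_j$ approaches its free trajectory as $\delta_1\to0$, uniformly in $j$, $d$ and $m$. So it suffices to prove the statement on directions in Lemma 1 for the free flow.

We treat positive neurons. Reflecting $x_1$ and flipping the labels handles negative ones. The free flow preserves $\mathrm{span}(e_1,e_2,u(0))$, so it is gradient ascent of $D_0$ on $\mathbb S^2$, whatever the dimension.

### B.1 The free flow

Let $\xi_1,\dots,\xi_4$ be the unit vectors along the boundary rays, and let $\nu_k$ be the unit normal to $\xi_k$ that points to the positive side. For $\rho=\|u_\perp\|>0$, put $p=u_{1:2}/\rho$.

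Apply Gaussian integration by parts to $y\mathbf 1(u\cdot x>0)$. The jump across $u^\perp$ contributes a multiple of $u$ to $g_0(u)$. The jumps across the decision boundary contribute
$$b(p)=(2\pi)^{-3/2}\sum_{k=1}^4\nu_k\Big(\frac\pi2+\arctan(p\cdot\xi_k)\Big).$$
Consequently
$$\rho\,\dot p=b(p).\tag{B.1}$$
For XOR, $b$ is a positive multiple of $-(\arctan(e_2\cdot p),\arctan(e_1\cdot p))$.

Put $\omega_\pm^*=\alpha_\pm-\pi/2$. For $\omega\in[\omega_+^*,\pi/3]$, the half-plane on which $e(\omega)$ is active contains $S_+$ and misses $S'_+$. Direct integration gives
$$D_0(e(\omega))=\frac{\sin\omega+\sin(\alpha_+-\omega)-1}{2\sqrt{2\pi}}.\tag{B.2}$$
By (B.1), (B.2) and symmetry, the critical points for XOR are the maxima $\pm\mu_1$, the minima $\pm\mu_2$, and the two saddles at $p=0$.

All six are nondegenerate. At the saddles this follows from the formula for $b$. At the others, use that the Hessian on the sphere is the tangential part of
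$$\frac{\mathbb E[y\,xx^\top\mid u\cdot x=0]}{2\sqrt{2\pi}}-D_0(u)I.\tag{B.3}$$
At $u=\pm\mu_1$ we have $y=-1$ on $u^\perp$ and $D_0(u)>0$. At $u=\pm\mu_2$ both signs are reversed.

### B.2 Proof of Lemma 1 for a bent XOR

Let $\Pi$ be the reflection that exchanges the bisectors of $S_+$ and $S'_+$. Let $\nu=\mu_1+O(\epsilon)$ be the unit normal of its mirror. Then $\Pi S'_+\subset S_+$, and $y$ is the sum of a $\Pi$-invariant function and $2\cdot\mathbf 1_{S_+\setminus\Pi S'_+}$. So, for $\nu\cdot p=0$,
$$\nu\cdot b(p)=\nu\cdot g_0(u)=\mathbb E\big[(\nu\cdot z)\,\mathbf 1_{S_+\setminus\Pi S'_+}(z)\,\Phi(p\cdot z)\big]>0,$$
where $\Phi$ is the Gaussian distribution function. If also $\|p\|\le1$, this is at least $c\Delta$ with $c$ absolute.

Each product $(\nu\cdot\nu_k)(\nu\cdot\xi_k)$ equals $1/2+O(\epsilon)$. Hence $\nu\cdot b$ increases in the direction $\nu$, with bounded derivative. Two facts follow:

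- $\nu\cdot b>0$ on the half-plane $\{\nu\cdot p\ge0\}$;
- $\nu\cdot b\ge c\Delta-C|\nu\cdot p|$ on the unit disc.

By the first fact and continuity, the hemisphere $\mathcal K=\{\nu\cdot u\ge0\}$ is forward invariant, and it contains no critical point with $\rho>0$. A trajectory that starts near $p=0$ remains in the unit disc for an absolute positive time. By the second fact, it enters $\mathcal K$ within that time if $\|u_{1:2}(0)\|\le c_2\Delta$ and $c_2$ is small.

The function $D_0$ is $O(\epsilon)$-close in $C^1$ to its XOR counterpart. Its critical points in $\mathcal K$ therefore lie on the circle $\rho=0$, near $\mu_1$ or near $\pm\mu_2$. Near $\mu_1$, (B.2) shows that the only one is $e(\alpha_+/2)$. Near $\pm\mu_2$ we have $D_0\le-c$, which is below the initial value $D_0(u(0))=O(\epsilon)$. So the trajectory converges to $e(\alpha_+/2)$.

A maximizer of $D_0$ on the invariant set $\mathcal K$ must be critical, so $e(\alpha_+/2)$ is the unique maximizer there. Dini's theorem, applied to $D_0(u(t))$, now makes the convergence uniform over the compact set of initial points. ∎

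### B.3 Proof of Lemma 1 for a general perturbation

Let $b$ be the XOR field. For any law, $\rho\dot p=(g_0)_{1:2}-(g_0\cdot u_\perp/\rho)\,p$, and $(g_0)_{1:2}=\frac12\mathbb E[yz\,\Phi(p\cdot z)]$. Subtracting the XOR case gives
$$\rho\,\dot p=b(p)+\tfrac14\mathbb E[yz]+O(\chi\|p\|).$$
Put $p_i=\mu_i\cdot p$. On the unit disc, the mean value theorem gives
$$\rho\dot p_1=k_1p_1+\tfrac14\mu_1\cdot\mathbb E[yz]+O(\chi\|p\|),\qquad\rho\dot p_2=-k_2p_2+O(\chi),\tag{B.4}$$
where $k_1,k_2$ lie between two positive absolute constants.

Since $\Delta\le\chi$, we have $p_2=O(\chi)$ as long as $p$ is in the disc. The error in the first equation is then $O(\chi|p_1|+\chi^2)$. As $\Delta\ge C\chi^2$ and $|p_1(0)|\le2c_2\Delta$, we obtain $\dot p_1\ge\Delta/8$ until $p$ leaves the disc. It leaves in time $O(1/\Delta)$, at a point within $O(\chi)$ of $p=\mu_1$.

From $p=\mu_1$, the XOR flow runs along the diagonal to the nondegenerate maximum $u=\mu_1$. The field of $P$ differs from the XOR field by $O(\chi)$. So for small $\chi$, the trajectory enters the $(\delta_0/2)$-neighbourhood of $\mu_1$ within a further bounded time and stays there. ∎

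## C Analysis of Phase II

This section proves Lemma 2. Statements about the positive block have mirror images for the negative block.

### C.1 Reduction to two neurons

Choose one neuron of each sign, and let $\bar u_\pm=e(\pm\omega_\pm)$ be the normalized projections of their directions on the plane. Put
$$N_\pm=\sum_{s_j=\pm1}n_j,\qquad v_\pm=N_\pm\bar u_\pm,\qquad\bar f(z)=\sigma(v_+\cdot z)-\sigma(v_-\cdot z),$$
and let $R=\max_j\|u_j-\bar u_{s_j}\|$ be the radius of the blocks. The vectors
$$g_\pm=\pm g_{\bar f}(\bar u_\pm)=-\nabla_{v_\pm}L(\bar f)$$
lie in the plane.

We choose a small $\delta$ first and $\delta_0\ll\delta$ afterwards. No constant below depends on either. Work on the maximal time interval on which
$$R\le\delta B^{-3},\qquad0<\omega_\pm\le\pi/3.\tag{C.1}$$
We will improve all these inequalities, so the interval is the whole trajectory.

Put $\zeta=\delta B^{-2}$. Since $\|f-\bar f\|_2\le NR$, (A.1) and (A.2) give
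$$\dot{\bar u}_\pm=(I-\bar u_\pm\bar u_\pm^\top)g_\pm+O(\zeta),\qquad\frac d{dt}\log N_\pm=2\bar u_\pm\cdot g_\pm-2\lambda+O(\zeta).\tag{C.2}$$
The second equation also holds for each $\log n_j$ in the block. The first reads $\dot\omega_+=e(\omega_++\pi/2)\cdot g_++O(\zeta)$.

### C.2 Confinement of the blocks

**Lemma 4.** *There are absolute constants $c_1>0$ and $0<c_0\le c_1/100$ such that, under (C.1),*
$$\omega_+\le\omega_+^*+\frac{4c_0}{1+N_+}\quad\Longrightarrow\quad e_1\cdot g_+\ge\frac{c_1}{1+N_+}.$$

*Proof.* We have $e_1\cdot g_+=\mathbb E[|r_{\bar f}|\,yx_1\mathbf 1(\bar u_+\cdot z>0)]$, and $yx_1\ge0$ on $S_+\cup S_-$. The rest of the active half-plane is a sector of angle at most $4c_0/(1+N_+)$. It contributes at least $-Cc_0/(1+N_+)$.

Let $\psi_0=\min(\alpha_+,\omega_++\pi/2)$. Consider the points with $1\le\|z\|\le2$ and angle in $(\psi_0-(1+N_+)^{-1},\psi_0)$. They are active and lie in $S_+$, with $x_1\ge1/2$ and $\bar f\le v_+\cdot z\le4$. They contribute at least $c/(1+N_+)$. Now take $c_0$ small. ∎

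We assume $\epsilon_0\le c_1/100$. Call a block *exposed* when
$$\omega_\pm<\omega_\pm^*+c_0/B.$$
By (A.2), Lemma 4 applies to an exposed block. The kink line of a block that is not exposed lies in the sectors of the opposite label, at an angle at least $c_0/B$ from their boundaries.

**Lemma 5.** *Under (C.1) the following hold.*

1. *$\omega_\pm<\pi/3$.*
2. *For a bent XOR, $\sqrt{1+N_\pm}\,\sin\omega_\pm\ge\sin\omega_\pm^*$. For XOR, no block is ever exposed.*
3. *There is an absolute $a>0$ such that each block grows exponentially, and is not exposed, until its mass first reaches $a$. Afterwards its mass is bounded below by an absolute constant.*

*Proof.* (1) With $q=e(\omega_++\pi/2)$,
$$q\cdot g_+=\frac d{d\omega}D_0(e(\omega))\Big|_{\omega_+}-\frac12\mathbb E\big[\tanh(\bar f/2)\,(q\cdot z)\,\mathbf 1(\bar u_+\cdot z>0)\big].$$
Take $z$ with $q\cdot z>0$, and let $z'$ be its reflection in the line spanned by $\bar u_+$. Since $q\cdot v_-<0$, we have $\bar f(z)\ge\bar f(z')$. So the expectation is nonnegative. By (B.2), $\dot\omega_+\le-c$ when $\omega_+$ is near $\pi/3$.

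(2) For a bent XOR and $\omega_+\le\omega_+^*$, (C.2), (A.2) and Lemma 4 give
$$\frac{\frac d{dt}\big(\sqrt{1+N_+}\sin\omega_+\big)}{\sqrt{1+N_+}}=e_1\cdot g_+-\frac{(\bar u_+\cdot g_++\lambda N_+)\sin\omega_+}{1+N_+}+O(\zeta)\ge\frac{c_1-3\epsilon_0}{1+N_+}-C\zeta>0.$$
This covers every state in which the claimed inequality fails. The inequality holds initially, so it holds always.

Whenever Lemma 4 applies, we also have
$$\dot\omega_+\ge\frac{c_1}{1+N_+}-\omega_+-C\zeta,\tag{C.3}$$
because $\|q-e_1\|\le\omega_+$. For XOR this is positive when $\omega_+\le c_0/B$. As $c_0/B$ is nonincreasing, the block is never exposed.

(3) If $N_+\le1$ and $\omega_+\le\omega_+^*+2c_0$, then (C.3) gives $\dot\omega_+\ge c_1/4$. If $\omega_+\ge\omega_+^*+2c_0$, then $\bar f\le\sigma(v_+\cdot z)$ and (B.2) give
$$\bar u_+\cdot g_+\ge D_0(\bar u_+)-N_+\ge c-N_+.$$
In this second case $N_+$ grows exponentially while $N_+\le a$, provided that $a$ and $\lambda_0$ are small.

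The block starts in the second case and cannot leave it while $N_+\le a$. During any later excursion below $a$, it returns to the second case within an absolute time. Since $|\frac d{dt}\log N_+|\le C$, it loses only an absolute factor of mass meanwhile. ∎

Part 2 and (C.1) give (4.3), and they keep $\omega_\pm$ away from $0$. Part 3 gives $N_\pm(\tau)\le CB(t)N_\pm(t)$ for $\tau\le t$. By (C.2), $\log(n_j/N_{s_j})$ changes by at most $C\int_\tau^t\zeta\le C+\lambda(t-\tau)$. This proves (4.4) under (C.1).

### C.3 Blocks are rarely exposed

**Lemma 6.** *Under (C.1), the set of times in $[\tau,t]$ at which some block is exposed has measure at most $C+(t-\tau)/100$.*

*Proof.* For XOR this set is empty, so consider a bent XOR. Put
$$\mathcal E=L(\bar f)+\lambda N-L_*,\qquad h_\pm=g_\pm-\lambda\bar u_\pm,\qquad\mathcal D=\sum_\pm N_\pm\|h_\pm\|^2.$$
On $S'_+\cup S'_-$ we have $y\bar f\le0$, so $\mathcal E\ge0$. By (C.2), $\dot v_\pm=N_\pm[(I+\bar u_\pm\bar u_\pm^\top)h_\pm+O(\zeta)]$. Therefore
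$$\dot{\mathcal E}\le-\tfrac12\mathcal D+CN\zeta^2,\qquad\dot N\le2\sqrt{N\mathcal D}+CN\zeta.\tag{C.4}$$
If the positive block is exposed, Lemma 4 and (A.2) give $\|h_+\|\ge c_1/(2+2N_+)$, and Lemma 5 gives $N_+\ge c$. Hence
$$(1+N)\,\mathcal D\ge c\quad\text{whenever a block is exposed.}\tag{C.5}$$

*Step 1: $(1+N)\mathcal E\le C$.* For $\lambda>0$ this is immediate, because $N$ is bounded. Let $\lambda=0$. Then (C.4) gives $\mathcal E\le1$.

Consider a time at which $N\mathcal E\ge K$, for a large constant $K$. Then $N\ge K$. Every half-plane contains both labels in sectors of angle bounded below, so $L(\bar f)\ge cN_\pm-N_\mp$. It follows that $N_\pm\ge cN$.

Let $v_\pm^*=(\pm\tan\omega_\pm^*,-1)$, and define
$$\tilde f(z)=\mathbf 1(v_+\cdot z>0)\,v_+^*\cdot z-\mathbf 1(v_-\cdot z>0)\,v_-^*\cdot z.$$
Where both blocks are active, $z\in S_+\cup S_-$ and $\tilde f$ is a fixed positive multiple of $x_1$. Where only the positive block is active, $z\in S_+\cup S'_-$, and $\tilde f=v_+^*\cdot z$ changes sign on the ray between these two sectors. The remaining active region is symmetric. So $y\tilde f=|\tilde f|$ almost everywhere.

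Both blocks are inactive on a sector of angle $\pi-\Omega$, where $\Omega=\omega_++\omega_-$. Hence
$$L(N\tilde f)\le\frac{\pi-\Omega}{2\pi}\log2+\frac CN,\qquad\text{while}\qquad L_*=\frac{\pi-\Omega^*}{2\pi}\log2,$$
with $\Omega^*=\omega_+^*+\omega_-^*$. Convexity of $\ell$ gives
$$L(N\tilde f)\ge L(\bar f)-\sum_\pm g_\pm\cdot(Nv_\pm^*-v_\pm).$$
Combining these bounds,
$$\mathcal E\le C\sqrt{N\mathcal D}+C/N+(\Omega^*-\Omega)_+.$$
The last term vanishes unless a block is exposed, and then (C.5) absorbs it into the first term. The middle term is at most $\mathcal E/2$ for large $K$. Thus
$$N\mathcal D\ge c\,\mathcal E^2.\tag{C.6}$$

Next we bound $\dot N\le2\mathbb E[|\bar f|e^{-|\bar f|}]+CN\zeta$. The nonzero linear pieces of $\bar f$ have slopes $v_+$, $-v_-$ and $v_+-v_-$, all of norm at least $cN\Omega$. So $\dot N\le C/(N\Omega)$. There are two cases.

- If $\Omega\ge\Omega^*/2$, then $\dot N\le C/N\le C\mathcal E/K$.
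- If $\Omega<\Omega^*/2$, the loss on the inactive sector alone gives $\mathcal E\ge c$. Lemma 5 gives $\Omega\ge c/\sqrt N$. Hence $\dot N\le C\mathcal E/\sqrt K$.

Finally, $N^2\zeta^2\le C/N^2\le C\mathcal E^2/K^2$. With (C.4) and (C.6), we obtain
$$\frac d{dt}(N\mathcal E)\le\big(CK^{-1/2}-c\big)\mathcal E^2<0.$$
So $N\mathcal E$ never exceeds $K$.

*Step 2: integration.* Let $A\ge1$ be a constant. By Young's inequality and Step 1,
$$2\mathcal E\sqrt{N\mathcal D}\le\tfrac14(A+N)\mathcal D+\frac{4N\mathcal E^2}{A+N}\le\tfrac14(A+N)\mathcal D+\frac CA.$$
Then (C.4) gives
$$\frac d{dt}\big[(A+N)\mathcal E\big]\le-\tfrac14(A+N)\mathcal D+\frac CA+CA\delta.$$
Integrate over $[\tau,t]$, and use (C.5) and $0\le(A+N)\mathcal E\le CA$. The exposed time is at most $CA+C(A^{-1}+A\delta)(t-\tau)$. Choose $A$ large and then $\delta$ small. ∎

### C.4 Contraction of the blocks

For $w\ne0$, define the residual on the kink hyperplane by
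$$H_f(w,\phi)=\frac{\mathbb E[r_f\,\phi(x)\mid w\cdot x=0]}{\sqrt{2\pi}\,\|w\|}.$$
Let $u\ne u'$ be nearby unit vectors and $v=(u-u')/\|u-u'\|$. Sweeping the kink hyperplane from $u'$ to $u$ gives
$$(u-u')\cdot\big(g_f(u)-g_f(u')\big)=\|u-u'\|^2\int_0^1H_f\big(u'+\gamma(u-u'),(v\cdot x)^2\big)\,d\gamma.\tag{C.7}$$
The label does not depend on $x_\perp$, so Gaussian integration by parts gives
$$g_f(u)_\perp=H_f(u,1)\,u_\perp-\mathbb E\big[\ell''(f)\,\nabla_\perp f\,\mathbf 1(u\cdot x>0)\big],\tag{C.8}$$
where $\nabla_\perp f=\sum_js_jn_j(u_j)_\perp\mathbf 1(u_j\cdot x>0)$.

Put $\kappa(t)=1/2$ if some block is exposed, and $\kappa(t)=-1/12$ otherwise.

**Lemma 7.** *Assume (C.1) and $\|w-\bar u_\pm\|\le R$. Let $\phi=1$, or $\phi=(v\cdot x)^2$ for a unit vector $v$ with $v\cdot\bar u_\pm=O(R)$. Then $\pm H_f(w,\phi)\le\kappa$.*

*Proof.* The bound $1/2$ follows from $|r_f|\le1$. Suppose that the positive block is not exposed.

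Let $x$ and $x^0$ be the projections of one standard Gaussian vector on $w^\perp$ and on $\bar u_+^\perp$. Then $\|x-x^0\|$ is $O(R)$ in $L^4$. The planar part of $x^0$ is $G\,e(\omega_++\pi/2)$ with $G\sim\mathcal N(0,1)$. Its distance from the positive sectors is at least $c|G|/B$. Also $f(x)-\bar f(x^0)$ is $O(NR)$ in $L^2$.

Since $BR\le\delta$, it follows that $r_f(x)+(1+e^{-\bar f(x^0)})^{-1}$ tends to $0$ in probability as $\delta\to0$, uniformly over the state. Moreover $\bar f(x^0)=0$ when $G>0$. As $\phi$ is even,
$$\mathbb E[r_f(x)\phi(x)]\le-\tfrac12\mathbb E[\phi(x^0)\mathbf 1(G>0)]+o(1)=-\tfrac14+o(1).$$
Finally, $1/(4\sqrt{2\pi})>1/12$. ∎

### C.5 Conclusion: Proof of Lemma 2

Let $Q=\sum_jn_j\|(u_j)_\perp\|^2$. Insert (C.8) in (4.1). The second terms of (C.8) contribute $-2\mathbb E[\ell''(f)\|\nabla_\perp f\|^2]\le0$ to $\dot Q$. So Lemma 7 gives
$$\frac d{dt}\sqrt Q\le\kappa\sqrt Q+C\sqrt N\,\delta_0B^{-5}.\tag{C.9}$$
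For a single neuron, (C.8) gives
$$\frac d{dt}\|(u_j)_\perp\|\le\big(\kappa-s_jD_f(u_j)\big)\|(u_j)_\perp\|+\sqrt{NQ}+\delta_0B^{-5}.\tag{C.10}$$
For two neurons of the same sign, use (C.7) and the identity $(u_i-u_j)\cdot u_i=\frac12\|u_i-u_j\|^2$. They give
$$\frac d{dt}\|u_i-u_j\|\le\Big(\kappa-s_j\frac{D_f(u_i)+D_f(u_j)}2\Big)\|u_i-u_j\|+2\delta_0B^{-5}.\tag{C.11}$$

By Lemma 6, $\int_\tau^t\kappa\le C-(t-\tau)/13$. By (4.1) and (4.4),
$$\exp\Big(-\int_\tau^ts_jD_f(u_j)\Big)\le CB(t)^{1/2}.$$
Now apply Gronwall's inequality, using $B(t)\le(1+t-\tau)B(\tau)$. First, (C.9) gives $\sqrt Q\le C\delta_0B^{-9/2}$, and so $\sqrt{NQ}\le C\delta_0B^{-4}$. Then (C.10) and (C.11) give
$$R\le\max_{s_i=s_j}\|u_i-u_j\|+2\max_j\|(u_j)_\perp\|\le C\delta_0B^{-7/2}.$$
For $\delta_0\ll\delta$, this and Lemma 5 improve (C.1). Hence (4.3) and (4.4) hold along the whole trajectory.

For exact gradient flow, the terms containing $\delta_0$ in (C.9)–(C.11) are absent, so $R$ decays exponentially.

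Suppose in addition that $\lambda=0$ and that the problem is a bent XOR. By (C.4), $\mathcal E$ converges and $\int_0^\infty\mathcal D<\infty$. If the limit were positive, $N$ would be bounded by Step 1 of Lemma 6. Then
$$\sum_\pm g_\pm\cdot v_\pm^*=\mathbb E\big[|r_{\bar f}||\tilde f|\big]\ge c.$$
Both masses are eventually bounded below, so $\mathcal D\ge c$ eventually, a contradiction. Thus $\mathcal E\to0$. Since $|L(f)-L(\bar f)|\le NR\to0$, we conclude that $L(f_t)\to L_*$. ∎

## D Proof of Theorem 3

In this section $c$ and $C$ are absolute, and constants with subscript $\lambda$ depend only on $\lambda$. We have $N\le1/\lambda$ throughout.

**Step 1: all four sectors receive a neuron.** Near the six critical points of XOR, the Hessian (B.3) is continuous in $u$ and in the angles. So for small $\epsilon$, the bent problem also has exactly six critical points on $\mathbb S^2$, all nondegenerate. By the stable manifold theorem, almost every free trajectory of sign $s$ converges to one of the two local maxima of $sD_0$.

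In (B.4) we have $\chi=O(\epsilon)$. By the argument of Section B.3, a positive neuron that starts with $u_{1:2}$ within $\epsilon$ of $\pm C\epsilon\mu_1$ converges to the maximum near $\pm\mu_1$. The same holds for negative neurons and $\pm\mu_2$.

The density of $u_{1:2}$ is $\frac{d-2}{2\pi}(1-\|u_{1:2}\|^2)^{(d-4)/2}$. Each of these four events therefore has probability at least $e^{-C\epsilon^2d}$ for each neuron. With the probability stated in the theorem, all four occur. Fix such an initialization and let $\theta\to0$.

**Step 2: the neurons become planar.** Fix a small absolute $a>0$. At some time $t_0$ independent of $\theta$, every neuron is within $a$ of its free limit. Let $t_1$ be the first time at which $N=a$. Then $t_1\to\infty$ as $\theta\to0$.

On $[t_0,t_1]$, the distance $l_j$ of neuron $j$ from its free limit satisfies $\dot l_j\le-cl_j+CN$. So $l_j\le Ca$, and every mass grows at a rate at least $c$. In particular $t_1<\infty$, and the integrals of $N$ and $l_j$ over $[t_0,t_1]$ are bounded. The four limiting growth rates differ by $O(\epsilon)$. Hence, for small $\theta$,
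$$\min_jn_j(t_1)\ge e^{-C\epsilon t_1}.\tag{D.1}$$

Let $\bar\rho=\max_j\|(u_j)_\perp\|$. By (C.8),
$$\frac d{dt}\|(u_j)_\perp\|\le s_j\big(H_f(u_j,1)-D_f(u_j)\big)\|(u_j)_\perp\|+N\bar\rho.$$
On $[t_0,t_1]$ we have $s_jD_f(u_j)\ge c$. Also $s_jH_f(u_j,1)\le\mathbb P(y=s_j\mid u_j\cdot x=0)$, which tends to $0$ with $a$. So $\bar\rho$ decays there at an absolute rate. At all times it grows at a rate at most $C/\lambda$. Therefore $\bar\rho\to0$ uniformly on the interval
$$\mathcal I=[t_1,(1+c\lambda)t_1].$$

On $\mathcal I$, the projection of each neuron stays in its quadrant. To see this, take XOR labels and a positive neuron at $u=-e_2$. Its inward velocity is
$$\mathbb E\big[|r_f||x_1|\mathbf 1(x_2<0)\big]\ge c_\lambda,$$
because $\|f\|_2\le1/\lambda$. The other edges are symmetric, and the true velocity differs by $O(\epsilon+\bar\rho)$.

**Step 3: the limiting landscape.** In this step the labels are exact XOR. If $u,u'$ are planar unit vectors in the same closed quadrant, of label $s$, then for every $f$
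$$s\,u'\cdot g_f(u)\ge s\,D_f(u').\tag{D.2}$$
Indeed, $\sigma(u'\cdot z)-(u'\cdot z)\mathbf 1(u\cdot z>0)$ is nonnegative, and it vanishes almost everywhere on $\{y=s\}$.

Let $\varpi$ be a positive measure of mass $|\varpi|\le1/\lambda$ on the disjoint union of the four closed quarter circles. Put $f_\varpi=\int s\,\sigma(u\cdot z)\,d\varpi$. Call $\varpi$ *stationary* if $s\,g_{f_\varpi}(u)=\lambda u$ on its support.

For stationary $\varpi$, (D.2) gives $sD_{f_\varpi}\le\lambda$ on the quadrants that $\varpi$ charges, with equality on its support. So $\varpi$ minimizes the convex functional $L(f_\varpi)+\lambda|\varpi|$ among all measures on those quadrants. By strict convexity of $\ell$, there are only finitely many stationary functions $f_\varpi$. Each is of one of two kinds.

- *Optimal:* $sD_{f_\varpi}\le\lambda$ on all four quadrants. Comparison with $\lambda^{-1/2}(|\mu_1\cdot z|-|\mu_2\cdot z|)$ shows that the functional is then at most $C\sqrt\lambda$.
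- *Deficient:* $sD_{f_\varpi}(u^*)\ge\lambda+2\gamma_\lambda$ for some $u^*$ in some quadrant, where $\gamma_\lambda>0$.

**Step 4: deficient states are left quickly.** For the actual flow put
$$\mathcal D=\sum_jn_j\|s_jg_f(u_j)-\lambda u_j\|^2.$$
Then $\frac d{dt}(L+\lambda N)\le-\mathcal D$, so $\int_0^\infty\mathcal D\le1$. By (A.1), $\mathcal D$ is $C_\lambda$-Lipschitz in time.

By weak compactness and (A.1), if $\mathcal D$, $\epsilon$ and $\bar\rho$ are small enough, then $(f,N)$ is as close as we wish to $(f_\varpi,|\varpi|)$ for some stationary $\varpi$. So, after removing at most $J_\lambda$ unit intervals from $\mathcal I$, the network stays near a single stationary function on each remaining interval.

If one of these functions is optimal, then $L+\lambda N\le C\sqrt\lambda$ at that time and ever after, which proves the theorem. Suppose that all are deficient. On each remaining interval, take a neuron in the quadrant of $u^*$. By (D.2) and (A.1),
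$$\frac d{dt}(u^*\cdot w_j)\ge\gamma_\lambda\|w_j\|,\qquad u^*\cdot w_j\ge0.$$
After one unit of time, $u^*\cdot w_j$ is at least $c_\lambda$ times the norm of $w_j$ at the start of the interval. From then on it grows exponentially.

Since $n_j\le1/\lambda$, an interval that starts at time $t$ has length at most
$$C_\lambda\Big(1+\log\frac1{\lambda n_j(t)}\Big)\le C_\lambda\big(1+\epsilon t_1+t-t_1\big),$$
by (D.1). Induction over the at most $J_\lambda+1$ intervals gives $|\mathcal I|\le K_\lambda(1+\epsilon t_1)$. For $\epsilon$ small in terms of $\lambda$, this contradicts $|\mathcal I|=c\lambda t_1$ as $\theta\to0$. ∎
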